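# A sharp worst-case dimension threshold for the BIC γ-selector in L₁-regularized logistic models

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao et al. (2012) detect neuronal interactions with an $L_1$-regularized logistic model whose tuning parameter $\gamma$ is chosen by BIC. For a fixed number $P$ of covariates, they state that BIC selects the smallest correct model on the regularization path. Here we determine how fast $P$ may grow with the number $n$ of time bins. We assume bounded covariates, which may depend on past spikes of a stable network, and an information matrix that concentrates. The search is confined to $\gamma\ge n^{0.48}$ and to models of size at most $n^{1/10}/\log(nP)$, and the true model has size of smaller order. Let $\log P=o(\log^2 n)$. Under a compatibility condition, BIC minimizes Kullback–Leibler loss plus $\log n$ times model size, up to a factor $1+o_p(1)$. If the true coefficients are bounded away from zero and their extended support is bounded and nondegenerate, BIC selects a smallest correct model among those with $\gamma\le c_0n$, for a constant $c_0>0$. The irrepresentable condition is not needed. The rate $o(\log^2n)$ in this selection result is best possible in the worst case over designs. An example with two covariates shows that the restriction $\gamma\le c_0n$ is also necessary, so the original statement needs correction.

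## 1 Introduction

A logistic regression of one neuron's spikes on the recent activity of an ensemble describes which neurons influence it. With many neurons and lags the number $P$ of covariates is large, and $L_1$ regularization is a convenient way to obtain a sparse fit. The detected interactions then depend on a tuning parameter $\gamma$. Zhao et al. (2012) choose it by evaluating BIC at the regularized estimate, without refitting, and call this rule the BIC $\gamma$-selector. Their theorem states that, for fixed $P$, the rule asymptotically selects the smallest model on the path that contains all true covariates. An attractive feature is that the true model itself need not be on the path.

Later work allows $P$ to grow. Chen and Chen (2012) and Barber and Drton (2015) prove consistency of an extended BIC computed from refitted likelihoods. They assume independent observations and eigenvalue bounds for all small submodels, and their total penalty per variable exceeds $2\log P$. This covers the ordinary BIC only when $P<\sqrt n$. Fan and Tang (2013) treat criteria without refitting, assuming that the true model is on the path and that its shrinkage is negligible. For the $L_1$ penalty with $s$ true covariates and the usual $\gamma\asymp\sqrt{n\log P}$, their Proposition 1 needs a penalty of larger order than $s\log P$. Li and Lederer (2019) replace BIC by tests along the path, under a version of the irrepresentable condition of Zhao and Yu (2006). For Gaussian responses and a fixed $\gamma$, Zou et al. (2007) and Bellec and Zhang (2021) relate the overfitting of the lasso to its model size with no factor $\log P$. Their identities do not apply directly to binary responses, or to a $\gamma$ selected from a continuum.

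We study the selector with a penalty $a_n\ge\log n$ per variable, under the conditions and search range of Section 2. First, if $\log P=o(a_n\log n)$, we prove an oracle inequality with leading constant one. It allows the number of true covariates to grow as a small power of $n$. Second, when the extended support is bounded and nondegenerate and the signals do not vanish, the selector attains the smallest correct model with $\gamma\le c_0n$. Both results allow dependent spike trains and arbitrary collinearity among the irrelevant covariates outside that support. For the ordinary BIC they cover every polynomial $P$, and indeed every $P=n^{o(\log n)}$. For larger $P$, the penalty need only dominate $\log P/\log n$. Third, we show that the rate $o(a_n\log n)$ in the selection result cannot be improved under these conditions. Fourth, we show that the comparison cannot include the whole path, even for $P=2$.

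Section 2 gives the model and the positive results, Section 3 gives the two constructions, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methods

### 2.1 Network framework for spike trains

Let $Y_t^i\in\{0,1\}$ record whether neuron $i$ spikes in bin $t=1,\dots,n$. The history before the first bin is fixed. Given the past, the finitely many neurons spike independently, with probabilities $p_t^i(Y)$ that are functions of $t$ and the earlier bins. The neuron under study has spikes $y_t=Y_t^1$, and

$$p_t^1=\sigma(x_t^\top\beta^*),\qquad \sigma(u)=1/(1+e^{-u}).\tag{1}$$

The vector $x_t=(1,x_{t1},\dots,x_{tP})\in[-1,1]^{P+1}$ is also a function of $t$ and the earlier bins. The other neurons need not follow a logistic model. Everything may vary with $n$, except quantities called constants.

We call $S=\{0\}\cup\{j:\beta_j^*\ne0\}$ the *true model* and write $s=|S|$. A model is *correct* if it contains $S$. The log-likelihood is

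$$l(\beta)=\sum_{t=1}^n\big[y_tx_t^\top\beta-\log(1+e^{x_t^\top\beta})\big].$$

Generate the spikes as $Y_t^i=1\{U_t^i\le p_t^i\}$ from independent uniform variables. Let $Y^h$ be the recording produced by the same uniforms when $\beta^*$ is replaced by $\beta^*+h$. Let $B(h)$ count the bins with $x_t(Y^h)\ne x_t(Y^0)$.

**(C1) Stability.** For a constant $A$, we have $\mathbb E\,e^{B(h)/A}\le e^{An|h|_1}$ whenever $|h|_1\le1$.

**(C2) Information.** Put $\hat G=-\nabla^2l(\beta^*)/n$. There is a nonrandom positive semidefinite matrix $G$, with diagonal at most one, such that $\max_{j,k}|\hat G_{jk}-G_{jk}|\le n^{-1/3}$ with probability tending to one.

Both conditions hold for every nonrandom design, with $B=0$ and $G=\hat G$. Lemma 2 verifies (C1) for finite-memory networks of bounded size, and for weakly coupled networks of any size. A fixed time-homogeneous logistic network with finite memory is a finite ergodic Markov chain, so it also satisfies (C2).

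### 2.2 The L₁-regularized logistic model

Put $N(\beta)=\sum_{j\ge1}|\beta_j|$, so that the intercept is not penalized, and let

$$\hat\beta(\gamma)\in\arg\max_\beta\{l(\beta)-\gamma N(\beta)\}.\tag{2}$$

Any fixed rule may be used to choose among maximizers. Write $M(\gamma)=\{0\}\cup\{j:\hat\beta_j(\gamma)\ne0\}$ and $k(\gamma)=|M(\gamma)|$.

**(C3) Compatibility.** For a constant $A$ and all $h$,
$$|h|_1\le A\big[\{N(\beta^*+h)-N(\beta^*)\}_++(s\,h^\top Gh)^{1/2}\big].$$

This follows from the usual compatibility condition on the cone $|h_{S^c}|_1\le2|h_S|_1$ (van de Geer and Bühlmann 2009), because outside that cone the first term is at least $|h|_1/3$.

Exact minimality needs a stronger condition, which implies (C3) by Lemma 2.

**(C4) Nondegenerate extended support.** There are a constant $\eta\in(0,1)$, a set $E\supseteq S$ and a vector $\tau\in\mathbb R^E$ with the following properties.

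- $|E|\le1/\eta$, $\lambda_{\min}(G_{EE})\ge\eta$, and $|\beta_j^*|\ge\eta$ on $S\setminus\{0\}$.
- $\tau_0=0$, $\tau_j=\operatorname{sign}\beta_j^*$ on $S\setminus\{0\}$, and $\tau_j=\pm1$ on $E\setminus S$.
- Let $d=-G_{EE}^{-1}\tau$, extended by zeros, and $g=-Gd$. Then $\tau_jd_j\ge\eta$ on $E\setminus S$, and $|g_j|\le1-\eta$ outside $E$.

The case $E=S$ is the irrepresentable condition. The general form comes from the generalized irrepresentability of Javanmard and Montanari (2013) and the extended support of Duval and Peyré (2015).

For fixed $P$, $\beta^*$ and nonsingular $G$, (C4) only excludes ties. Indeed, let $d$ minimize $\frac12d^\top Gd+\sum_{j\in S}\tau_jd_j+\sum_{j\notin S}|d_j|$, and let $E=S\cup\operatorname{supp}d$. The optimality conditions give (C4) unless $|g_j|=1$ for some $j\notin E$.

### 2.3 Selecting the tuning parameter by BIC

We consider

$$BIC(\gamma)=-2l(\hat\beta(\gamma))+a_nk(\gamma),\tag{3}$$

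where $a_n=\log n$ gives the ordinary BIC. Put $\Lambda=\log(nP)$. The search range is

$$\Gamma=\{\gamma\in[n^{0.48},n]:\ k(\gamma)\Lambda\le n^{1/10}\}.\tag{4}$$

Its lower end is below the noise level $\sqrt n$, and its upper end gives the intercept-only model. Let $\hat\gamma\in\Gamma$ be any value with $BIC(\hat\gamma)\le\inf_\Gamma BIC+1$. Throughout we assume

$$\log n\le a_n\le n^{1/10},\qquad s\Lambda=o(n^{1/10}).\tag{5}$$

The decisive condition is

$$\log P=o(a_n\log n).\tag{6}$$

Let $L(h)$ be twice the sum over $t$ of the Kullback–Leibler divergences $\mathrm{KL}\big(\sigma(x_t^\top\beta^*)\,\|\,\sigma(x_t^\top(\beta^*+h))\big)$ between Bernoulli laws. Define

$$R(\gamma)=L(\hat\beta(\gamma)-\beta^*)+a_nk(\gamma).$$

**Theorem 1** *Assume (C1)–(C3), (5) and (6). Then*

$$\sup_{\gamma\in\Gamma}\left|\frac{BIC(\gamma)+2l(\beta^*)}{R(\gamma)}-1\right|\to0\quad\text{in probability}.\tag{7}$$

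*Hence $R(\hat\gamma)\le(1+o_p(1))\inf_\Gamma R$. If also $\mathbb P(\inf_\Gamma R\le n^{1/8})\to1$, then with probability tending to one $M(\hat\gamma)$ contains every $j$ with $|\beta_j^*|>n^{-3/8}$.*

**Theorem 2** *Assume (C1), (C2), (C4), (5) and (6). There is $c_0>0$, depending only on $\eta$, such that the following holds with probability tending to one. The models $M(\gamma)$ with $\gamma\in\Gamma$ and $\gamma\le c_0n$ are all correct, and $E$ is one of them. The selected model is correct, and*

$$k(\hat\gamma)=\min\{k(\gamma):\gamma\in\Gamma,\ \gamma\le c_0n\}.$$

*In particular, $M(\hat\gamma)=S$ if $E=S$. If $P$ is fixed and $\lambda_{\min}(G)\ge\eta$, the same holds with $\Gamma$ replaced by $(0,\infty)$.*

We outline the main step. A union bound shows that a model of size $k$ overfits by at most a multiple of $k\Lambda$. To improve on this, we tilt the true parameter slightly toward a possible fit. Tilting makes an overfitted outcome much more likely. On the other hand, when all the tilted networks are driven by the same uniforms, monotonicity of the $L_1$ subgradient forces the tilts that reproduce themselves as fits to lie close together. The overfitting is therefore bounded by the entropy gained between two adjacent resolutions. Of order $\log n$ resolutions are available, and they share a total entropy of order $k\Lambda$. One of them thus contributes only order $k\Lambda/\log n$.

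Summing likelihood ratios in this way is in the spirit of Shtarkov (1987) and Barron and Cover (1991), and choosing a scale by the pigeonhole principle is a standard device. To our knowledge, their combination with the coupling and the subgradient inequality is new.

## 3 Limits of the selector

### 3.1 Too many covariates

**Theorem 3** *Let $\varepsilon\in(0,1]$ be a constant. Suppose that $a_n\ge\log n$, $\Lambda=o(n^{1/10})$ and $\log P\ge\varepsilon a_n\log n$. Then there are nonrandom designs satisfying (C1)–(C4) and (5), with $E=S=\{0,1\}$, for which (7) fails. Moreover, with probability tending to one, $M(c_0n)=S$ but $M(\hat\gamma)\ne S$.*

The construction also works along subsequences. Thus, within the range (5), condition (6) is necessary and sufficient for (7) to hold for all designs allowed in Theorem 1. The same is true of the conclusion of Theorem 2. For the ordinary BIC the threshold is $\log P=o(\log^2n)$.

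The idea is that $m$ blocks of bins have only about $n^m$ possible vectors of spike counts. A design with one suitable column for each vector can fit $m$ parameters while BIC counts one.

### 3.2 The far end of the path

Take $P=2$ and $\beta^*=(0,8,0)$. Let $(x_{t1},x_{t2})$ be independent and uniform on the four points $\pm(1,0)$ and $\pm(\frac12,1)$.

**Proposition** *In this model the information matrix is nonsingular and (C4) holds. The true model is on the path with probability tending to one. However, the ordinary BIC, minimized over all $\gamma>0$, selects it with probability at most $\frac12+o(1)$.*

So the theorem of Zhao et al. (2012) does not hold as printed. The last step of its proof bounds the largest relevant $\gamma$ by the score at the true parameter. The end of the path is instead determined by the score at the intercept-only fit, which typically has order $n$. A small correct model can appear at such a $\gamma$, where shrinkage makes its BIC very large.

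## 4 Discussion

Under the conditions of Section 2, the BIC $\gamma$-selector needs no correction for the number of covariates as long as $\log P=o(\log^2n)$. Beyond that point, the worst-case penalty must dominate $\log P/\log n$, and this is enough.

The results have several limitations. Theorem 2 requires a bounded extended support, so only Theorem 1 applies when $s$ grows. The exponents in (4) have not been optimized. Under stronger design conditions and with a larger penalty, the refitted criterion of Barber and Drton (2015) permits larger models and weaker signals than Theorem 2. The design in Theorem 3 is highly collinear, and better conditioned designs may tolerate a larger $P$. Finally, the results are asymptotic and give no guidance on recording length.

## Appendix

Below, $n$ is large, and $C,c>0$ depend only on the constants in the conditions. Put

$$\delta=n^{-3/8},\quad Z=\nabla l(\beta^*),\quad\langle u,v\rangle=nu^\top Gv,\quad\|v\|^2=\langle v,v\rangle.$$

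Note that $\|v\|\le\sqrt n|v|_1$. For a given $\gamma$, write $h=\hat\beta(\gamma)-\beta^*$, and call $\gamma$ *local* if $|h|_1\le\delta$. Direct calculation gives

$$D(\gamma):=2\{l(\hat\beta(\gamma))-l(\beta^*)\}=2Z^\top h-L(h).\tag{8}$$

Comparing the objectives in (2) at two values of $\gamma$ shows that $D$ is nonincreasing. The optimality condition is $\nabla l(\hat\beta(\gamma))=\gamma z$, where $z$ is a subgradient of $N$ at $\hat\beta(\gamma)$.

On the event in (C2), Taylor's formula gives, for every $h$,

$$|L(h)-\|h\|^2|\le n^{2/3}|h|_1^2+n|h|_1^3,\tag{9}$$

$$\nabla l(\beta^*+h)=Z-nGh+\xi(h),\qquad|\xi(h)|_\infty\le n^{2/3}|h|_1+n|h|_1^2.\tag{10}$$

For $|h|_1\le C\delta$, these errors are $O(n^{-1/12})$ and $O(n^{7/24})$ respectively.

**Lemma 1** (Freedman 1975) *Let $X$ be the final value of a martingale that starts at zero, has increments bounded by $b$ in absolute value, and has total conditional variance $V$. For $v,x>0$,*
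$$\mathbb P\big(|X|\ge\sqrt{2vx}+2bx,\ V\le v\big)\le2e^{-x}.$$

**Lemma 2** *Condition (C4) implies (C3). If $x_t$ depends only on $t$ and the last $m_0$ bins, with $m_0$ constant, then (C1) holds in each of the following cases.*

*(a) The number of neurons is bounded, and each $p_t^i$ depends only on $t$ and the last $m_0$ bins and is uniformly bounded away from one.*

*(b) For a constant $\rho<1$ and all arrays $Y,Y'$,*
$$\sum_{t,i}|p_t^i(Y)-p_t^i(Y')|\le\rho\sum_{t,i}|Y_t^i-Y_t'^i|.$$

*Proof* Under (C4) we have $g_E=\tau$, so
$$N(\beta^*+h)-N(\beta^*)\ge g^\top h+\eta|h_{E^c}|_1.$$
Also $|g^\top h|=|d^\top Gh|\le C(h^\top Gh)^{1/2}$, and
$$\eta|h_E|_1\le(h_E^\top G_{EE}h_E)^{1/2}\le(h^\top Gh)^{1/2}+|h_{E^c}|_1.$$
These three bounds give (C3).

Cases (a) and (b) use the classical couplings of Doeblin and Dobrushin.

(a) Call $Y^h$ and $Y^0$ merged at $t$ if they agree in the preceding $m_0$ bins. Merged copies separate in the next bin with probability at most $|h|_1$. From any state, both copies are silent for $m_0$ bins with probability bounded below. Hence the time $J$ needed to merge again satisfies $\mathbb Ee^{\kappa J}\le2$, uniformly in the state, for a constant $\kappa>0$. Backward induction over merged states gives $\mathbb Ee^{\kappa B(h)}\le(1+|h|_1)^n$.

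(b) Let $J$ count the entries in which the copies differ. Given the past, the disagreements within a bin are independent. Their conditional probabilities, summed over all bins, total $V\le\rho J+n|h|_1$. The exponential supermartingale gives $\mathbb Ee^{\kappa J-(e^\kappa-1)V}\le1$. Choose $\kappa>0$ with $\kappa>\rho(e^\kappa-1)$, and use $B(h)\le m_0J$. ∎

**Lemma 3** *Under (C2) and (5), there is a set $\Omega$ of recordings, with $\mathbb P(\Omega)\to1$, on which the bound in (C2) holds, $|Z|_\infty\le2\sqrt{n\Lambda}$, and*

$$|Z^\top v|\le C\sqrt{m\Lambda}\,(\|v\|+1).\tag{11}$$

*Here $m\ge1$ is any integer with $m\Lambda\le n^{1/8}$, and $v$ is any vector with $|v|_1\le\delta\log n$ such that $v$ or $\beta^*+v$ has at most $m$ nonzero entries.*

*Proof* The bound on $|Z|_\infty$ follows from Lemma 1 with $x=2\Lambda$.

For (11), round the nonzero entries of $v$, or of $\beta^*+v$, to multiples of $n^{-3}$. This changes $Z^\top v$ and $\|v\|$ by at most $1/n$, and leaves at most $2e^{4m\Lambda}$ vectors. For each of them, $Z^\top v$ is the final value of a martingale with increments at most $|v|_1$. On the event in (C2), its conditional variance is $nv^\top\hat Gv\le\|v\|^2+1$. Apply Lemma 1 with $x=6m\Lambda$, noting that $|v|_1\sqrt{m\Lambda}\to0$. The failure probabilities sum to at most $\sum_{m\ge1}4e^{-2m\Lambda}\to0$. ∎

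Under (C3), the maximum in (2) is attained on $\Omega$. Otherwise all $y_t$ would be equal, which would give $|Z_0|\ge n\hat G_{00}\ge cn/s$.

**Lemma 4** *Assume (C2), (C3) and (5). On $\Omega$, uniformly over nonlocal $\gamma\in\Gamma$,*
$$L(h)\ge cn\delta|h|_1/s\ge cn^{1/4}/s,\qquad|Z^\top h|=o(L(h)).$$
*In particular, $D(\gamma)\le-L(h)/2$ for these $\gamma$.*

*Proof* Put $\tilde h=\delta h/|h|_1$. By concavity, the objective in (2) is no smaller at $\beta^*+\tilde h$ than at $\beta^*$. Hence (9) and (11) give
$$\gamma\{N(\beta^*+\tilde h)-N(\beta^*)\}\le Z^\top\tilde h-\tfrac12\|\tilde h\|^2+o(1)\le C(k(\gamma)+s)\Lambda\le Cn^{1/10}.$$
The expression in braces is therefore at most $Cn^{-0.38}=o(\delta)$. Now (C3) gives $\|\tilde h\|^2\ge cn\delta^2/s$. Since $L$ is convex and $L(0)=0$,
$$L(h)\ge(|h|_1/\delta)L(\tilde h)\ge cn\delta|h|_1/s.$$
Finally, $|Z^\top h|\le2\sqrt{n\Lambda}|h|_1\le Cs\sqrt\Lambda\,n^{-1/8}L(h)=o(L(h))$. ∎

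Under (C4), let $Q=(nG_{EE})^{-1}$, extended by zeros, and let $\Pi=nQG$. This is the projection onto $\mathbb R^E$ that is orthogonal for $\langle\cdot,\cdot\rangle$. In the next lemma, $T$ is either the identity or, under (C4), $I-\Pi$. In both cases $\|Tv\|\le\|v\|$ and $|Tv|_1\le C|v|_1$, and $T$ changes only boundedly many coordinates.

**Lemma 5** *Assume (C1), (C2), (5) and (6), and fix $\theta\in(0,\frac14]$. With probability tending to one, every local $\gamma\in\Gamma$ with $\|h\|^2\le k(\gamma)\Lambda^2$ satisfies*
$$|Z^\top Th|\le\theta\{\|Th\|^2+k(\gamma)a_n\}.$$

*Proof* Put $\kappa=\theta^2/24$. Fix a sign $\varsigma=\pm1$ and an integer $k\ge1$ with $k\Lambda\le n^{1/10}$. Cover $[n^{0.48},n]$ by at most $2k\Lambda^3n^{3\kappa}$ intervals, each with ratio of endpoints at most $1+n^{-3\kappa}/(k\Lambda^2)$. Fix one of them.

Let $\mathcal A\subseteq\Omega$ consist of the recordings for which some local $\gamma$ in this interval has $k(\gamma)=k$, $\|h\|^2\le k\Lambda^2$ and

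$$\varsigma Z^\top Th>\theta(\|Th\|^2+ka_n).\tag{12}$$

We bound $\mathbb P(\mathcal A)$, which we may assume is positive. All error terms below are uniform in $k$, the interval and the recording.

For each $Y\in\mathcal A$, choose one such $\gamma$, with error $h(Y)$. Round $\hat\beta(\gamma)$ as in Lemma 3, call the resulting error $\bar h(Y)$, and put $f(Y)=T\bar h(Y)$. Then $\|f(Y)-Th(Y)\|\le1/n$, and the range $\mathcal F$ of $f$ has at most $e^{4k\Lambda}$ elements. Let $\pi$ be the law of $f(Y)$ given $\mathcal A$, and write
$$\pi_r(v)=\pi\{u:\|u-v\|\le r\}.$$
We discard recordings of probability zero, so that $\pi$ is positive on $\mathcal F$.

*Step 1: choice of resolution.* The function $\phi(r)=-\sum_v\pi(v)\log\pi_r(v)$ lies between zero and the entropy of $\pi$, which is at most $4k\Lambda$. Put $J=\lfloor\kappa\log n\rfloor$. Telescoping over $r=2^{-1},\dots,2^{-J}$ gives an $r\in[n^{-\kappa},\frac12]$ with

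$$\phi(r)-\phi(2r)\le4k\Lambda/J.\tag{13}$$

*Step 2: coupling.* For $u\in\mathcal F$, write $Y^{(u)}=Y^{\varsigma\theta u}$. Let $Z^{(u)}$ be the score of this recording at its own parameter $\beta^*+\varsigma\theta u$, and let $Z^{(0)}$ be the score of $Y^0$ at $\beta^*$.

Each coordinate of $Z^{(u)}-Z^{(0)}$ is the final value of a martingale for the filtration of the uniforms, with increments at most $2$. In a bin where the covariates agree, the responses differ with conditional probability at most $|u|_1\le C\delta$. The total conditional variance is thus at most $4B(\varsigma\theta u)+Cn\delta$. By (C1), this is at most $Cn^{5/8}$ except with probability $e^{-n\delta}$.

Apply Lemma 1 with $x=10n^{1/10}$ and take a union bound over $u$ and the coordinates. Outside an event of probability at most $e^{-4n^{1/10}}\le1/|\mathcal F|$,

$$\max_{u\in\mathcal F}|Z^{(u)}-Z^{(0)}|_\infty\le Cn^{29/80}.\tag{14}$$

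*Step 3: active tilts are close together.* Call $u$ *active* if $Y^{(u)}\in\mathcal A$ and $\|f(Y^{(u)})-u\|\le r$. Suppose that (14) holds and that $u,u'$ are active. Denote the quantities attached to their recordings by $\gamma,h,z,f$ and $\gamma',h',z',f'$.

Apply (10) to $Y^{(u)}$ at $h$ and at $\varsigma\theta u$, and use (14). In the supremum norm,
$$\gamma z=Z^{(0)}-nG(h-\varsigma\theta u)+O(n^{29/80}).$$
Subtract the same identity for $u'$ and multiply by $h-h'$, which has $\ell_1$ norm at most $2\delta$. This gives

$$\|h-h'\|^2=\varsigma\theta\langle u-u',h-h'\rangle-(\gamma z-\gamma'z')^\top(h-h')+O(n^{-1/80}).\tag{15}$$

Convexity of $N$ gives $(z-z')^\top(h-h')\ge0$. The vector $h-h'$ has at most $2k$ nonzero entries, so (10) and (11) for $Y^{(u')}$ give $|\gamma'z'^\top(h-h')|\le Ck\Lambda^2$. Therefore
$$(\gamma z-\gamma'z')^\top(h-h')\ge(\gamma/\gamma'-1)\,\gamma'z'^\top(h-h')\ge-Cn^{-3\kappa}.$$
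Since $3\kappa<1/80$, equation (15) yields $\|h-h'\|\le\theta\|u-u'\|+Cn^{-3\kappa/2}$. The last term is $o(r)$, so
$$\|f-f'\|\le\tfrac14(\|f-f'\|+2r)+o(r).$$
Hence $\|f-f'\|\le r$, and $\|u'-f\|\le2r$.

Now define
$$W=\sum_{u\text{ active}}\frac{\pi(u)}{\pi_{2r}(f(Y^{(u)}))}.$$
When (14) holds, each denominator is at least the total mass of the active points, so $W\le1$. In any case each term is at most one, so $W\le|\mathcal F|$. It follows that $\mathbb EW\le2$.

*Step 4: change of measure.* Only the first neuron's rule involves $\beta$. Hence the law of $Y^{(u)}$ has density $\exp\{l(\beta^*+\varsigma\theta u)-l(\beta^*)\}$ with respect to the true law.

Let $Y\in\mathcal A$, $u\in\mathcal F$ and $\|u-f(Y)\|\le r$, and put $v=Th(Y)$. Then $\|u-v\|\le1$, and $u-v$ has at most $2k+C$ nonzero entries. By (11), $|Z^\top(u-v)|\le C\sqrt{k\Lambda}$. Also $\|u\|^2\le2\|v\|^2+2$. So (9) and (12) give
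$$l(\beta^*+\varsigma\theta u)-l(\beta^*)=\varsigma\theta Z^\top u-\tfrac12\theta^2\|u\|^2+o(1)\ge\theta^2ka_n-C\sqrt{k\Lambda}.$$
Sum over $u$ and $Y$, and then use Jensen's inequality and (13):
$$2\ge\mathbb EW\ge\mathbb P(\mathcal A)\,e^{\theta^2ka_n-C\sqrt{k\Lambda}}\sum_{w\in\mathcal F}\pi(w)\frac{\pi_r(w)}{\pi_{2r}(w)}\ge\mathbb P(\mathcal A)\,e^{\theta^2ka_n-C\sqrt{k\Lambda}-4k\Lambda/J}.$$

By (5) and (6), both $\sqrt\Lambda$ and $\Lambda/J$ are $o(a_n)$. Thus $\mathbb P(\mathcal A)\le2e^{-\theta^2ka_n/2}$. Finally, $n^{3\kappa}\le e^{\theta^2a_n/8}$ and $\Lambda\le a_n^2$. The sum over signs, intervals and $k$ is therefore at most
$$\sum_{k\ge1}8ka_n^6e^{-3\theta^2ka_n/8}\to0.\qquad∎$$

**Proof of Theorem 1** By (8), $BIC(\gamma)+2l(\beta^*)=R(\gamma)-2Z^\top h$. We bound $Z^\top h$ on $\Omega$ in three cases.

- If $\gamma$ is nonlocal, Lemma 4 gives $|Z^\top h|=o(R(\gamma))$.
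- If $\gamma$ is local and $\|h\|^2>k(\gamma)\Lambda^2$, then (11) gives $|Z^\top h|\le C\Lambda^{-1/2}\|h\|^2$. This is $o(R(\gamma))$ by (9).
- Otherwise, Lemma 5 with $T=I$ and (9) give $|Z^\top h|\le\theta R(\gamma)+o(1)$.

Since $\theta$ is arbitrary and $R\ge a_n\to\infty$, we obtain (7) and the oracle inequality. For the last claim, a nonlocal $\gamma$ has $R(\gamma)\ge cn^{0.15}$ by Lemma 4. Hence $\hat\gamma$ is local with probability tending to one. ∎

**Proof of Theorem 2** Let $T=I-\Pi$, and put
$$Z^\perp=T^\top Z,\quad\chi=Z^\top QZ,\quad q=d^\top Gd,\quad\lambda=\gamma/\sqrt n.$$
We work on $\Omega$ and on the event $|Z_E|_\infty\le\sqrt n(\log n)^{1/8}$, whose probability tends to one by Chebyshev's inequality. Then $\chi=o(a_n)$, $Z_E^\perp=0$ and $|Z^\perp|_\infty\le C\sqrt{n\Lambda}$.

For $h\in\mathbb R^E$, completing the square gives

$$2Z^\top h-\|h\|^2=\chi-(Z-nGh)^\top Q(Z-nGh).\tag{16}$$

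In particular, $h^\circ=QZ+\gamma d/n$ satisfies

$$Z-nGh^\circ=Z^\perp+\gamma g,\qquad2Z^\top h^\circ-\|h^\circ\|^2=\chi-q\lambda^2.\tag{17}$$

Define
$$\gamma_0=\sqrt n(\log n)^{1/4},\qquad\gamma_1=\max\Big\{\gamma_0,\ \max_{j\notin E,\ \varsigma=\pm1}\frac{\varsigma Z_j^\perp}{1-\varsigma g_j}\Big\},\qquad\gamma_2=\gamma_1+n^{1/3},$$
and put $\lambda_1=\gamma_1/\sqrt n$. Note that $\gamma_2\le C\sqrt{n\Lambda}$.

*Step 1: $M(\gamma)=E$ for $\gamma_2\le\gamma\le c_0n$.* This is the primal–dual witness argument of Wainwright (2009), applied to the extended support. It does not use (6).

Consider $l(\beta^*+h)-l(\beta^*)-\gamma\tau^\top h$ on $\mathbb R^E$. For small $c_0$, (9) gives $L(h)\ge n\eta^2|h|_1^2/2$ on the sphere $|h|_1=10\gamma/(\eta^2n)$. There the function is at most $2\gamma|h|_1-L(h)/2<0$. By concavity it has a maximizer $\tilde h$ inside the sphere. With $\xi=\xi(\tilde h)$, stationarity and (10) give
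$$\tilde h=h^\circ+Q\xi,\qquad\nabla l(\beta^*+\tilde h)=Z^\perp+\gamma g+T^\top\xi,\qquad|\xi|_\infty\le C\gamma(n^{-1/3}+\gamma/n).$$

For small $c_0$, the signs on $S\setminus\{0\}$ are preserved. On $E\setminus S$,
$$n\tau_j\tilde h_j\ge\eta\gamma-C|Z_E|_\infty-C|\xi|_\infty>0.$$
For $j\notin E$,
$$\gamma-|\nabla_jl(\beta^*+\tilde h)|\ge\eta(\gamma-\gamma_1)-C|\xi|_\infty>0.$$
For $\gamma\le2\gamma_1$, the last inequality holds because $|\xi|_\infty=o(n^{1/3})$. For $\gamma>2\gamma_1$, it holds because $c_0$ is small.

Thus $\beta^*+\tilde h$ solves (2). All solutions have the same fitted values, and hence the same gradient, so all are supported in $E$. They coincide because $\hat G_{EE}$ is nonsingular. By (9) and (16),

$$D(\gamma_2)=\chi-q\lambda_1^2+o(1)\ge-C\Lambda.\tag{18}$$

*Step 2: the gain below $\gamma_2$.* Fix $\theta\in(0,\frac14]$ and work also on the event of Lemma 5. Let $\gamma\in\Gamma$, $\gamma\le\gamma_2$ and $k=k(\gamma)$. We show that

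$$0\le D(\gamma)-D(\gamma_2)\le C\theta ka_n,\tag{19}$$

with $C$ independent of $\theta$.

The first inequality is monotonicity. Together with (18) and Lemma 4, it shows that $\gamma$ is local. Hence $M(\gamma)$ is correct and $z_S=\tau_S$. By (9) and (11), it also gives $\|h\|^2\le Ck\Lambda$, so Lemma 5 applies.

Put $v=h-h^\circ$ and $\Delta=z_E-\tau$, extended by zeros. By (10) and (17),

$$\gamma(z-g)=Z^\perp-nGv+\xi,\qquad|\xi|_\infty=O(n^{7/24}).\tag{20}$$

The coordinates in $E$ give $\Pi v=Q(\xi-\gamma\Delta)$. Also $Tv=Th=Th_{E^c}$. Therefore

$$\|v\|\le\sqrt n|h_{E^c}|_1+C\lambda|\Delta|_1+Cn^{-5/24}.\tag{21}$$

Condition (C4) gives $(z-g)^\top h\ge\eta|h_{E^c}|_1$ and $-\Delta^\top d\ge\eta|\Delta|_1$. Equation (20) gives $|\gamma\Delta^\top QZ|\le\sqrt\chi\|v\|+o(1)$. Combining these with (21),
$$\gamma(z-g)^\top v=\gamma(z-g)^\top h-\lambda^2\Delta^\top d-\gamma\Delta^\top QZ\ge c\lambda\|v\|-\sqrt\chi\|v\|-o(1).$$
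Multiplying (20) by $v$, for which $|v|_1\le2\delta$, we obtain
$$Z^\top Th\ge\tfrac12\|v\|^2+c\lambda\|v\|-\tfrac12\chi-o(1).$$
Lemma 5 bounds the left side by $\theta\|v\|^2+\theta ka_n$. Hence

$$\|v\|^2+\lambda\|v\|+|Z^\top Th|\le C\theta ka_n.\tag{22}$$

Next we claim that $\lambda_1^2-\lambda^2\le C\theta ka_n$. This is clear if $\gamma\ge\gamma_1$ or $\gamma_1=\gamma_0$. Otherwise take $j$ and $\varsigma$ that attain the maximum defining $\gamma_1$. Since $\varsigma z_j\le1$, coordinate $j$ of (20) gives
$$\eta(\gamma_1-\gamma)\le(1-\varsigma g_j)(\gamma_1-\gamma)\le\sqrt n\|v\|+|\xi|_\infty.$$
Thus $\lambda_1-\lambda\le C\|v\|+Cn^{-5/24}$, and the claim follows from (22).

Finally, expand about $h^\circ$, using (17) and $|\gamma g^\top v|\le\sqrt q\,\lambda\|v\|$:
$$D(\gamma)\le\chi-q\lambda^2+2Z^\top Th+2\sqrt q\,\lambda\|v\|+o(1).$$
Together with (18), (22) and the claim, this proves (19).

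*Step 3: comparison of BIC values.* Let $k_*\le|E|$ be the minimum in the theorem. By Step 1 it is attained at some $\gamma_*\le\gamma_2$, and then $D(\gamma_*)\ge D(\gamma_2)$. By monotonicity, the upper bound in (19) holds on all of $\Gamma$. Choose $\theta$ with $C\theta(1+1/\eta)\le\frac12$. Whenever $k(\gamma)>k_*$,
$$BIC(\gamma)-BIC(\gamma_*)\ge\{(1-C\theta)(k_*+1)-k_*\}a_n\ge a_n/2.$$
Hence $k(\hat\gamma)\le k_*$.

If $S=\{0\}$, then $\eta|E\setminus S|\le\tau^\top d_E\le0$. So $E=S$ and $k_*=1$, and we are done.

Otherwise some penalized coefficient is nonzero at $\gamma=c_0n$, so that $c_0n\le|Z|_\infty+n|h|_1$. Lemma 4 and monotonicity then give $D(\gamma)\le-cn^{5/8}$ for all $\gamma\ge c_0n$. By (18) and (5), these values are not selected. Thus $\hat\gamma\le c_0n$, and the conclusion follows.

Now let $P$ be fixed and $\lambda_{\min}(G)\ge\eta$. Then $Z=O_p(\sqrt n)$, so with probability tending to one $\gamma_1=\gamma_0$ and $D(\gamma_2)\ge-C\sqrt{\log n}$. By (9) and concavity, every nonlocal $\gamma>0$ has $D(\gamma)\le-cn^{1/4}$. Every local $\gamma$ has $D(\gamma)\le Z^\top(nG)^{-1}Z+o(1)=O_p(1)$. Hence correctness and (19) hold for all $0<\gamma\le\gamma_2$, and Step 3 is unchanged. ∎

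**Proof of Theorem 3** Put $m=\lfloor\varepsilon a_n/2\rfloor$ and $\nu=\varepsilon/1000$. Among the bins, take $m$ disjoint blocks of size $\lfloor n/(2m)\rfloor$ and two further groups of size $\lfloor\nu n\rfloor$. Let $x_{t1}$ equal $1$ on one group, $-1$ on the other, and $0$ elsewhere. Let $\beta_1^*=1$, and let all other coefficients be zero.

*The design.* For $b\in\mathbb R^m$, let $x(b)$ be the covariate that equals $b_i$ on block $i$ and zero outside the blocks. Define the norm $|b|_*=|b|_\infty+|b|_2/\sqrt m$. Consider the auxiliary logistic regression with predictor $\beta_0+\beta_1x_{t1}+x_t(b)$ and penalty $\sqrt n(|\beta_1|+|b|_*)$. It depends on the data only through $m+3$ spike counts.

For each vector of counts for which a maximizer exists, fix one. If its component $\hat b$ is nonzero, put $\hat b/|\hat b|_*$ on a list. Add the $2^m$ vectors with entries $\pm\frac12$, and keep only one vector from each pair $\pm b$. The list is nonrandom, its members $b^{(j)}$ have $|b^{(j)}|_*=1$, and its length is at most $(n+1)^{m+3}+2^m\le P-1$. The remaining covariates are the $x(b^{(j)})$, followed by zero columns.

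With $G=\hat G$, we have $G_{1j}=0$ for $j\ne1$, $G_{00}\ge\sigma'(1)$ and $c\nu\le G_{11}\le\nu/2$. Thus (C1)–(C4) hold with $E=S$ and $q\ge2/\nu$. Step 1 above gives $M(c_0n)=S$. Lemmas 3 and 4 also apply, since they do not use (6). The assertions below hold with probability tending to one.

*The fit at $\gamma=\sqrt n$.* We view the $L_1$ penalty as an atomic norm (Chandrasekaran et al. 2012). We have $|\sum_{j\ge2}\beta_jb^{(j)}|_*\le\sum_{j\ge2}|\beta_j|$, and the list can represent an auxiliary maximizer with equality. Hence (2) and the auxiliary problem have the same value, and every solution of (2) attains equality. This forces equality in the Euclidean triangle inequality. No two listed vectors are parallel, so at most one is used. Thus $k(\sqrt n)\le3$ and $\sqrt n\in\Gamma$.

Optimality gives $D(\sqrt n)\ge-2\sqrt n|h|_1$, so $\sqrt n$ is local by Lemma 4. Coordinate 1 of (10) then gives $h_1=O_p(n^{-1/2})$.

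Let $V_i$ be the sum of $y_t-\frac12$ over block $i$. Some column $j_*$ with block entries $\pm\frac12$ has $|Z_{j_*}|=\frac12\sum_i|V_i|$. This has mean $(1+o(1))\sqrt{nm}/(4\sqrt\pi)$ and variance at most $n$, so $|Z_{j_*}|\ge\sqrt{nm}/8$.

Starting from $\beta^*$, move coordinate $j_*$ by $\sqrt{m/n}$ in the direction of its score. This raises $l$ by at least $m/8-m/32$, and raises the penalty by $\sqrt m$. Since $N(\hat\beta(\sqrt n))\ge N(\beta^*)-|h_1|$, optimality gives
$$D(\sqrt n)\ge3m/16-2\sqrt m-O_p(1)\ge m/8.$$
Consequently
$$BIC(\sqrt n)+2l(\beta^*)\le k(\sqrt n)a_n-m/8\le(1-\varepsilon/50)R(\sqrt n),$$
and (7) fails.

*Fits with the true model.* Suppose that $\gamma\in\Gamma$ and $M(\gamma)=S$. If $\gamma$ is nonlocal, then $D(\gamma)\le-cn^{1/4}$, and $\gamma$ is not selected.

If $\gamma$ is local, the intercept equation gives $h_0=O_p(n^{-1/2})$, uniformly in $\gamma$. Hence
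$$\gamma\ge|\nabla_{j_*}l(\hat\beta(\gamma))|\ge|Z_{j_*}|-O_p(\sqrt n)\ge\sqrt{nm}/10.$$
By (9), (10) and (16), $D(\gamma)\le\chi-qm/200+o(1)$, where $\chi=O_p(1)$. Therefore
$$BIC(\gamma)-BIC(\sqrt n)\ge10m/\varepsilon-a_n-O_p(1)\ge a_n,$$
and again $\gamma$ is not selected. ∎

**Proof of the Proposition** Let $G$ be the expected information per observation. It is nonsingular, $G_{01}=G_{02}=0$, and
$$\rho:=\frac{G_{12}}{G_{11}}=\frac{2\sigma'(4)}{4\sigma'(8)+\sigma'(4)}\approx1.86>1.$$
For $E=\{0,1,2\}$ and $\tau=(0,1,1)$, the entry $d_2$ has the sign of $G_{12}-G_{11}>0$. So (C4) holds.

Put $r_1=\sigma(8)-\sigma(1)$ and $r_2=\sigma(4)-\sigma(\frac12)$. At $\beta=(0,1,0)$, the expected score per observation is $(0,\mu_1,\mu_2)$, where
$$\mu_1=r_1/2+r_2/4\approx0.224,\qquad\mu_2=r_2/2\approx0.180.$$
Hence $(0,1,0)$ is the unique maximizer of the population objective at $\gamma=\mu_1n$. By concavity and the law of large numbers, $\hat\beta(\mu_1n)$ converges to it in probability. Since $0<\mu_2<\mu_1$, the optimality condition gives $M(\mu_1n)=S$ with probability tending to one.

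On the other hand, (9) and concavity give $D(\sqrt n)=O_p(1)$. The selected fit therefore has $D(\hat\gamma)\ge-3\log n-O_p(1)$, which implies $|h|_1=O_p(\sqrt{\log n/n})$. If its model is $S$, then $\nabla_1l=\hat\gamma\ge\nabla_2l$ at that fit. By (10),
$$0\ge\nabla_2l-\rho\nabla_1l=Z_2-\rho Z_1+o_p(\sqrt n).$$
The variable $(Z_2-\rho Z_1)/\sqrt n$ has a nondegenerate centered normal limit, so this event has probability at most $\frac12+o(1)$. ∎
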